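# Finite Termination of the Newton Iteration on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the Newton iteration on a Lie group solves the implicit Euler equation $y=z\cdot\exp(hg(y))$ exactly, in finitely many steps and from all starting values near the solution, as it does for linear problems in Euclidean space. For either of the two versions introduced by Owren and Welfert, we show that some $C^2$ vector field has this property near a simple equilibrium, for small $h$, if and only if the Lie algebra is solvable. The field can then be chosen so that the number of steps is at most the derived length, and this bound is optimal for the groups of triangular matrices. On a compact semisimple group, the first version has order exactly two wherever the vector field does not vanish, except for a discrete set of step sizes.

## 1 Motivation

An implicit integrator requires the solution of a system of equations at every step. In Euclidean space there is one familiar case in which no approximation is involved: if the differential equation is linear, a single Newton step gives the exact solution. Consider now a differential equation $y'=y\cdot g(y)$ on a Lie group $G$, where $g$ takes values in the Lie algebra $\mathfrak g$. A step of the implicit Euler method from the point $z$ is defined by

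$$y=z\cdot\exp(hg(y)). \tag{1}$$

Owren and Welfert [13] compute $y$ as a zero of

$$f(x)=\log(z^{-1}\cdot x)-hg(x). \tag{2}$$

They propose two versions of the Newton iteration and prove that both converge at least quadratically. They also observe [13, Remark 3.1] that the first version ends after one step if $f$ is a homomorphism from $G$ to the vector space $\mathfrak g$. The differential of such an $f$ vanishes on all brackets, so it can be invertible only if $\mathfrak g$ is abelian. This suggests the following question.

*On which Lie groups are there differential equations for which the Newton iteration solves (1) exactly, in a finite number of steps?*

The later theory of the method provides convergence criteria and upper bounds for the error. See Li, Wang and Dedieu [9], He, Wang and Yao [5], Argyros and Hilout [1], and, for optimization, Mahony and Manton [11] and Manton [12]. Such bounds do not exclude faster convergence, and Smith [15] gives a problem on the rotation group for which Newton's method is cubic. We know of no earlier lower bound that holds for all vector fields on a given group.

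In this paper we show that the answer is: exactly on the groups whose Lie algebra is solvable. To exclude trivial cases such as $g=0$, we require that $g$ have a simple equilibrium, as the test equation $y'=\lambda y$ does. We also find the least possible number of steps on the triangular groups. For the first version on semisimple groups we obtain results without any equilibrium. On $\mathrm{SO}(N,\mathbb R)$, $N\ge3$, no nonzero $C^2$ field has the termination property, and on $\mathrm{SL}(N,\mathbb R)$ no nonzero rational field has it.

Sufficiency follows by descent along the derived series. This mechanism is familiar from the product expansions of Wei and Norman [16] and of Fer and Iserles [7]. The closest precedent for necessity is the work of Bandman et al. [2], who characterize solvability by the termination of certain fixed sequences of Lie words, and who test these sequences on $\mathfrak{sl}(2)$. The Newton sequence is not fixed. It involves the derivatives of an arbitrary map $g$, which need not respect any ideal or subalgebra, and which may be chosen to cancel the brackets produced by the logarithm. Our main step removes these derivatives by exploiting the algebraic independence of $h$ and $e^{h}$.

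Section 2 collects the background. Section 3 defines finite termination and establishes it in the solvable case. The converse and the lower bounds are proved in Section 4. Section 5 contains examples, some of which show that the hypotheses are needed, and Section 6 lists what remains open.

## 2 Background and Notations

### 2.1 Solvable Lie algebras and the radical

Throughout, $G$ is a real Lie group of finite dimension $q$, with identity $e$. The *derived series* of $\mathfrak g$ is the sequence of ideals

$$\mathfrak g_0=\mathfrak g,\qquad \mathfrak g_{j+1}=[\mathfrak g_j,\mathfrak g_j].$$

The algebra is *solvable* if $\mathfrak g_\ell=0$ for some $\ell$, and the least such $\ell$ is its *derived length*.

The largest solvable ideal $\mathfrak r$ of $\mathfrak g$ is the *radical*, and $\mathfrak s=\mathfrak g/\mathfrak r$ is semisimple. We write $\bar a$ for the image of $a\in\mathfrak g$ in $\mathfrak s$, and call $\bar a$ *nilpotent* if $\mathrm{ad}_{\bar a}$ is nilpotent. If $\mathfrak s$ is the Lie algebra of a compact group, these operators are skew-symmetric for a suitable inner product, so that only $0$ is nilpotent.

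An $\mathfrak{sl}(2)$*-triple* consists of nonzero elements $e_+,e_0,e_-$ with

$$[e_0,e_\pm]=\pm2e_\pm,\qquad [e_+,e_-]=e_0.$$

Every root of a complex semisimple Lie algebra provides one.

### 2.2 The exponential map to second order

For a $C^2$ map $f$ from an open subset of $G$ to $\mathfrak g$ we write

$$f(x\cdot\exp v)=f(x)+\mathrm df_x(v)+\mathrm Hf_x(v)+o(\|v\|^2), \tag{3}$$

where $\mathrm df_x$ is linear and $\mathrm Hf_x$ is *quadratic*, i.e., a homogeneous polynomial map of degree two. A zero $y$ of $f$ is *simple* if $\mathrm df_y$ is invertible. A simple zero of $g$ is called a *simple equilibrium*.

**Lemma 2.1** *For fixed $b\in\mathfrak g$ and $\delta\to0$,*

$$\exp(b+\delta)=\exp(b)\cdot\exp\left(D_b\delta+E_b(\delta)+\mathcal O(\|\delta\|^3)\right), \tag{4}$$

*where*

$$D_b=\int_0^1e^{-t\,\mathrm{ad}_b}\,dt,\qquad E_b(\delta)=\frac12\int_0^1\!\!\int_0^t\left[e^{-t\,\mathrm{ad}_b}\delta,\,e^{-s\,\mathrm{ad}_b}\delta\right]ds\,dt. \tag{5}$$

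**Proof:** The curve $Y(t)=\exp(-tb)\cdot\exp(t(b+\delta))$ satisfies $Y'=(e^{-t\,\mathrm{ad}_b}\delta)\cdot Y$ and $Y(0)=e$. The expressions (5) give the first two terms of the Magnus expansion [10] of $Y(1)$. **Q.E.D.**

The operator $D_b$ is the $\mathrm{dexp}_b$ of [13]. If it is invertible, then exp has a local inverse log near $\exp(b)$ with value $b$ there, and inverting (4) gives

$$\log(\exp(b)\cdot\exp(v))=b+D_b^{-1}\left(v+K_b(v)\right)+\mathcal O(\|v\|^3),\qquad K_b=-E_b\circ D_b^{-1}. \tag{6}$$

Expanding (5) for small $b$, we find

$$K_b(v)=\tfrac1{12}[v,[v,b]]+\mathcal O(\|b\|^2\|v\|^2). \tag{7}$$

### 2.3 Quadratic maps and the order of convergence

Powers of maps always denote composition, and polynomial maps are extended to the complexification $\mathfrak g_{\mathbb C}$ without change of notation. A quadratic map $Q:\mathfrak g\to\mathfrak g$ is *nilpotent* if $Q^k=0$ for some $k$. For fixed $k$, the identity $Q^k=0$ passes to scalar multiples and to limits.

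**Lemma 2.2** *Let $\mathcal N$ be defined near $0\in\mathfrak g$, with $\mathcal N(v)=Q(v)+o(\|v\|^2)$ and $Q$ quadratic.*

*(i) If $Q$ is nilpotent, then $Q^q=0$.*

*(ii) $\mathcal N^k(v)=Q^k(v)+o(\|v\|^{2^k})$ for every $k$. In particular, if $\mathcal N^k$ vanishes near $0$, then $Q^k=0$.*

*(iii) If $\mathcal N$ is analytic and $Q$ is not nilpotent, then for almost every $v$ near $0$ the limit*

$$\lim_{n\to\infty}\|\mathcal N^n(v)\|^{1/2^n}$$

*exists and lies strictly between $0$ and $1$.*

The proof does not involve the group and is given in the Appendix.

**Definition 2.1** *An iteration whose errors satisfy $v_{n+1}=\mathcal N(v_n)$, with $\mathcal N$ as in Lemma 2.2, has order exactly two if $Q$ is not nilpotent.*

By (ii), this says that no block of $k$ steps has order higher than $2^k$. For analytic $\mathcal N$, part (iii) adds that almost every starting value near the solution needs $\log_2\log(1/\varepsilon)+\mathcal O(1)$ steps to reach the accuracy $\varepsilon$.

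## 3 Finite termination

### 3.1 The two versions

Let $y$ be a simple zero of a $C^2$ map $f$. The algorithms of [13] are as follows.

**Version 1:** Solve $\mathrm df_{y_n}(u_n)=-f(y_n)$ and set $y_{n+1}=y_n\cdot\exp(u_n)$.

**Version 2:** Given a base point $z$, apply the classical Newton method to $\tilde f(w)=f(z\cdot\exp w)$, and set $y_n=z\cdot\exp(w_n)$.

In Version 2 we assume that $y=z\cdot\exp(b)$ with $D_b$ invertible, and that $w_0$ is close to $b$. In both versions the error is $v_n=\log(y^{-1}\cdot y_n)$. A version *terminates in $k$ steps* if $y_k=y$ for all starting values in some neighborhood of the solution. It *terminates* if this holds for some $k$.

It is convenient to label the equations (1) by their solutions. Let $g$ be $C^2$ on an open set $U\subset G$. Given $y\in U$ and $h$, we put

$$a=g(y),\qquad A=\mathrm dg_y,\qquad C=\mathrm Hg_y,\qquad z=y\cdot\exp(-ha).$$

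The pair $(y,h)$ is *regular* if $D_{ha}$ and $I-hD_{ha}A$ are invertible. In that case we take log in (2) to be the branch with value $ha$ at $z^{-1}\cdot y$, which is the usual one for small $h$. Then $y$ is a simple zero of (2), and $z$ serves as the base point of Version 2. For fixed $y$, all small $h$ are regular. The step sizes which are not regular form a *discrete* set, by which we mean a set without finite accumulation points.

**Definition 3.1** *A version is direct for $g$ if, for every $y\in U$ and all sufficiently small $h>0$, it terminates on the problem $(y,h)$. It is direct in $k$ steps if it terminates in $k$ steps on all these problems.*

### 3.2 Triangular maps

We call a $C^2$ map $f$ *triangular* if

$$\mathrm df_x(\mathfrak g_j)\subset\mathfrak g_j,\qquad \mathrm Hf_x(\mathfrak g_j)\subset\mathfrak g_{j+1} \tag{8}$$

for all $j$ and all $x$ in its domain. The triangular maps on a given domain form a vector space.

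**Example 3.1** Since $\mathfrak g_j$ is an ideal, (5) gives $D_b\mathfrak g_j\subset\mathfrak g_j$ and $E_b(\mathfrak g_j)\subset\mathfrak g_{j+1}$. By (6), every branch of $x\mapsto\log(z^{-1}\cdot x)$ is triangular. Hence (2) is triangular whenever $g$ is. The *test equation*, given near $e$ by $g=\lambda\log$ with $\lambda\neq0$, is triangular and has a simple equilibrium at $e$.

**Example 3.2** The *linear equation* $y'=p\cdot y+y\cdot c$, with $p,c\in\mathfrak g$, corresponds to $g(x)=p_x+c$, where $p_x=\mathrm{Ad}_{x^{-1}}p$. Here

$$\mathrm dg_x(v)=[p_x,v],\qquad \mathrm Hg_x(v)=\tfrac12[v,[v,p_x]], \tag{9}$$

so that $g$ is triangular.

**Theorem 3.1 (termination in the solvable case)** *Suppose that*

- *$\mathfrak g$ is solvable, of derived length $\ell$,*
- *$y$ is a simple zero of a triangular map $f$.*

*Then both versions terminate in $\ell$ steps. In particular, if $g$ is triangular, they solve (1) in $\ell$ steps for every regular pair $(y,h)$.*

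**Proof:** By local convergence we may assume that all iterates are as close to the solution as needed. It suffices to show that each step moves the error one term down the derived series.

• For Version 1, write $v=v_n$ and $\varphi(t)=f(y\cdot\exp(tv))$. Since $\varphi(0)=0$, integration by parts gives

$$\mathrm df_{y_n}(v+u_n)=\varphi'(1)-\varphi(1)=2\int_0^1t\,\mathrm Hf_{y\cdot\exp(tv)}(v)\,dt. \tag{10}$$

If $v\in\mathfrak g_j$, the right-hand side is in $\mathfrak g_{j+1}$. The invertible operator $\mathrm df_{y_n}$ preserves $\mathfrak g_{j+1}$, so $u_n\equiv-v$ modulo this ideal. The Baker–Campbell–Hausdorff series for $v_{n+1}=\log(\exp(v)\cdot\exp(u_n))$ then shows that $v_{n+1}\in\mathfrak g_{j+1}$.

• For Version 2, write $\delta=w_n-b$, $w(t)=b+t\delta$ and $x(t)=z\cdot\exp w(t)$. The same computation for $\varphi(t)=\tilde f(w(t))$ gives, by Lemma 2.1,

$$\mathrm df_{y_n}D_{w_n}(w_{n+1}-b)=2\int_0^1t\left(\mathrm Hf_{x(t)}(D_{w(t)}\delta)+\mathrm df_{x(t)}E_{w(t)}(\delta)\right)dt. \tag{11}$$

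As before, $\delta\in\mathfrak g_j$ implies $w_{n+1}-b\in\mathfrak g_{j+1}$. **Q.E.D.**

### 3.3 The leading term of the error

**Lemma 3.1** *For any $G$ and any simple zero $y$ of a $C^2$ map $f$, the errors of Version $i$ satisfy $v_{n+1}=Q^{(i)}(v_n)+o(\|v_n\|^2)$, where*

$$Q^{(1)}=\mathrm df_y^{-1}\circ\mathrm Hf_y,\qquad Q^{(2)}=Q^{(1)}-K_b. \tag{12}$$

**Proof:** The identities (10) and (11) do not depend on (8). The first gives $v+u_n=Q^{(1)}(v)+o(\|v\|^2)$. Hence $[v,u_n]=\mathcal O(\|v\|^3)$ and $v_{n+1}=v+u_n+\mathcal O(\|v\|^3)$.

The second gives

$$D_b(w_{n+1}-b)=Q^{(1)}(D_b\delta)+E_b(\delta)+o(\|\delta\|^2).$$

It remains to note that $v_m=D_b(w_m-b)+\mathcal O(\|w_m-b\|^2)$ for each $m$, by (4). **Q.E.D.**

For the map (2), formula (6) yields $\mathrm df_y=D_{ha}^{-1}-hA$ and $\mathrm Hf_y=D_{ha}^{-1}K_{ha}-hC$. Therefore

$$Q^{(1)}_{y,h}=(I-hD_{ha}A)^{-1}\left(K_{ha}-hD_{ha}C\right),\qquad Q^{(2)}_{y,h}=Q^{(1)}_{y,h}-K_{ha}. \tag{13}$$

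By (7), as $h\to0$,

$$h^{-1}Q^{(1)}_{y,h}(v)\to T^g_y(v)\stackrel{\rm def}{=}\tfrac1{12}[v,[v,g(y)]]-\mathrm Hg_y(v),\qquad h^{-1}Q^{(2)}_{y,h}\to-\mathrm Hg_y. \tag{14}$$

**Remark 3.1** *After multiplication by $(\det D_{ha})^2\det(I-hD_{ha}A)$, the maps (13) are entire in $h$. For fixed $y$, the identity $(Q^{(i)}_{y,h})^k=0$ therefore holds either for all regular $h$ or only on a discrete set. Likewise, if $g$ is analytic and $U$ is connected, it holds either for all regular pairs $(y,h)$ or only on a set of measure zero.*

## 4 Convergence analysis

The limit (14) alone cannot give a lower bound at $y$, because $\mathrm Hg_y$ can be chosen so that $T^g_y=0$. We extract from (13) a different limit, in which $A$ and $C$ do not occur.

### 4.1 A model map

Fix $a\in\mathfrak g$. Let $\chi$ be the characteristic polynomial of $\mathrm{ad}_a$, and let $\Lambda\subset\mathbb C$ be the additive group generated by its roots. An additive map $\theta:\Lambda\to\mathbb C$ is *admissible* if $\theta(\alpha)\ne0$ for every nonzero root $\alpha$ of $\chi$. Given such a map, we put

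$$r_0=1,\qquad r_\mu=\theta(\mu)/\mu\quad(0\ne\mu\in\Lambda).$$

Let $\mathcal R$ be the complex algebra spanned by the functions $h^me^{\mu h}$, with $m\ge0$ and $\mu\in\Lambda$. These functions are linearly independent, so the rule

$$h^me^{\mu h}\mapsto h^me^{\theta(\mu)h}$$

defines an algebra homomorphism $\phi\mapsto\phi^\theta$ from $\mathcal R$ to the entire functions. It preserves the value at $h=0$, but in general not the derivative there. We set $\hat\phi=(\phi^\theta)'(0)$.

Let $X$ be any linear operator with $\chi(X)=0$ on a finite-dimensional complex Lie algebra. By Hermite interpolation, $e^{-tX}=\sum_{j<q}\phi_j(t)X^j$, where the $\phi_j\in\mathcal R$ depend only on $\chi$. Since $\mathcal R$ is closed under integration,

$$\begin{aligned}\mathcal D_X(h)&\stackrel{\rm def}{=}\int_0^he^{-tX}dt=\sum_j\xi_j(h)X^j,\\ \mathcal E_X(h)(\delta)&\stackrel{\rm def}{=}\frac12\int_0^h\!\!\int_0^t[e^{-tX}\delta,e^{-sX}\delta]\,ds\,dt=\sum_{i,j}\eta_{ij}(h)[X^i\delta,X^j\delta].\end{aligned} \tag{15}$$

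The functions $\xi_j,\eta_{ij}\in\mathcal R$ depend only on $\chi$ and vanish at $0$. Replacing them by the numbers $\hat\xi_j,\hat\eta_{ij}$ defines a linear map $\hat D_X$ and a quadratic map $\hat E_X$.

On an eigenvector of $X$ with eigenvalue $\alpha$, the operator $\mathcal D_X(h)$ acts as $J_\alpha(h)=\int_0^he^{-\alpha t}dt$, and $\hat J_\alpha=r_\alpha\neq0$. As $\hat D_X$ is a polynomial in $X$, it follows that $\hat D_X$ is invertible. The *model map* is

$$P_X=\hat E_X\circ\hat D_X^{-1}.$$

**Lemma 4.1** *For fixed $\chi$ and $\theta$, the following hold for operators annihilated by $\chi$.*

*(i) $P_X$ depends continuously on $X$.*

*(ii) If $\pi$ is a homomorphism of Lie algebras with $\pi X=X'\pi$, then $\pi\circ P_X=P_{X'}\circ\pi$.*

*(iii) If $v=\sum v_\alpha$ with $Xv_\alpha=\alpha v_\alpha$, the sum being over roots of $\chi$, then*

$$P_X(v)=\frac12\sum_{\alpha,\beta}\frac{\kappa(\alpha,\beta)}{r_\alpha r_\beta}[v_\alpha,v_\beta], \tag{16}$$

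*where $\kappa$ is antisymmetric and $\kappa(\alpha,\beta)=(r_\alpha-r_{\alpha+\beta})/\beta$ for $\beta\ne0$.*

**Proof:** Parts (i) and (ii) follow from (15). Formula (16) holds with $\kappa(\alpha,\beta)=\hat I_{\alpha\beta}$, where

$$I_{\alpha\beta}(h)=\int_0^h\!\!\int_0^te^{-\alpha t-\beta s}\,ds\,dt.$$

We have $I_{\alpha\beta}+I_{\beta\alpha}=J_\alpha J_\beta$, and both factors vanish at $0$. Hence $\kappa$ is antisymmetric. For $\beta\ne0$ we have $I_{\alpha\beta}=(J_\alpha-J_{\alpha+\beta})/\beta$, which gives the stated value. **Q.E.D.**

The next lemma is the central step.

**Lemma 4.2** *Let $A$ be any linear map and let $C,C_0$ be any quadratic maps of $\mathfrak g$. Suppose that*

$$R_h=C_0+(I-hD_{ha}A)^{-1}\left(K_{ha}-hD_{ha}C\right)$$

*satisfies $R_h^k=0$ for all small $h>0$. Then $P_{\mathrm{ad}_a}^k=0$ on $\mathfrak g_{\mathbb C}$ for every admissible $\theta$.*

**Proof:** Take $X=\mathrm{ad}_a$ and omit the subscript. Rescaling the integrals in (5) gives $hD_{ha}=\mathcal D$ and $h^2E_{ha}=\mathcal E$. Thus $K_{ha}=-\mathcal E\circ\mathcal D^{-1}$ and

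$$R_h=C_0-(I-\mathcal DA)^{-1}\left(\mathcal E\circ\mathcal D^{-1}+\mathcal DC\right). \tag{17}$$

Let $\Delta=(\det\mathcal D)^2\det(I-\mathcal DA)$. In a basis of $\mathfrak g$, the coefficients of $\Delta R_h$ are polynomials, independent of $h$, in the coefficients of $\mathcal D$ and $\mathcal E$. The relation $(\Delta R_h)^k=0$ is therefore a system of polynomial identities between elements of $\mathcal R$. It remains true when $\mathcal D,\mathcal E$ are replaced by $\mathcal D^\theta,\mathcal E^\theta$.

Now

$$\mathcal D^\theta=h\hat D+\mathcal O(h^2),\qquad \mathcal E^\theta=h\hat E+\mathcal O(h^2),$$

and $\hat D$ is invertible. Hence $\Delta^\theta\ne0$ for small $h>0$, and the map $R_h^\theta$ obtained from (17) by this replacement satisfies $(R^\theta_h)^k=0$. As $h\to0$, we have $I-\mathcal D^\theta A\to I$, while $hC_0$ and $h\mathcal D^\theta C$ tend to $0$. Since $\hat E$ is quadratic,

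$$h\,\mathcal E^\theta\circ(\mathcal D^\theta)^{-1}\to\hat E\circ\hat D^{-1}.$$

Thus $-hR^\theta_h\to P$, and $P^k=0$. **Q.E.D.**

Unlike the Newton map, the model map passes to quotients. This allows a reduction to $\mathfrak{sl}(2)$.

**Lemma 4.3** *Let $\theta(\mu)=2\mu$. If $\bar a$ is not nilpotent, then $P_{\mathrm{ad}_a}$ is not nilpotent.*

**Proof:** Suppose that $P^k_{\mathrm{ad}_a}=0$. By Lemma 4.1(ii), $P_X^k=0$ on $\mathfrak s_{\mathbb C}$ for $X=\mathrm{ad}_{\sigma\bar a}$, where $\sigma$ is any automorphism of $\mathfrak s_{\mathbb C}$.

Let $\bar a=s+\nu$ be the Jordan decomposition, so that $s\neq0$. The centralizer of $s$ is reductive and contains the nilpotent element $\nu$. By the Jacobson–Morozov theorem [4, Chapter 3], it contains an element $x$ with $[x,\nu]=2\nu$. Then

$$e^{-t\,\mathrm{ad}_x}\bar a=s+e^{-2t}\nu\to s\qquad(t\to\infty).$$

Consequently $\chi(\mathrm{ad}_s)=0$, and $P^k_{\mathrm{ad}_s}=0$ by Lemma 4.1(i).

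The element $s$ lies in a Cartan subalgebra, and some root takes a value $\alpha\ne0$ on it. The corresponding $\mathfrak{sl}(2)$-triple satisfies $[s,e_\pm]=\pm\alpha e_\pm$ and $[s,e_0]=0$. We have $r_{\pm\alpha}=2$, $\kappa(0,\pm\alpha)=\mp1/\alpha$ and $\kappa(\alpha,-\alpha)=-1/\alpha$, so that (16) reads

$$P_{\mathrm{ad}_s}(x_+e_++x_0e_0+x_-e_-)=-\frac1\alpha\left(x_0x_+e_++\tfrac14x_+x_-e_0+x_0x_-e_-\right).$$

If all three coordinates are nonzero, they remain so under iteration. This contradicts $P^k_{\mathrm{ad}_s}=0$. **Q.E.D.**

### 4.2 The exact order of Version 1

**Theorem 4.1 (order of Version 1)** *Suppose that*

- *$g$ is of class $C^2$ near $y$,*
- *the image of $g(y)$ in $\mathfrak g/\mathfrak r$ is not nilpotent.*

*Then, for all $h$ outside a discrete set,*

- *the pair $(y,h)$ is regular, and Version 1 has order exactly two and does not terminate,*
- *if $g$ is analytic, $\lim\|v_n\|^{1/2^n}\in(0,1)$ for almost every starting value near $y$.*

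**Proof:** By (13) and Lemmas 4.2 and 4.3, the identity $(Q^{(1)}_{y,h})^q=0$ cannot hold for all regular $h$. By Remark 3.1 it holds only on a discrete set. The conclusions follow from Lemma 2.2. **Q.E.D.**

**Corollary 4.1** *If $\mathfrak g/\mathfrak r$ is the Lie algebra of a compact group, the conclusions of Theorem 4.1 hold at every $y$ with $g(y)\notin\mathfrak r$. In particular, on a compact semisimple group, the only $C^2$ map $g$ for which Version 1 is direct is $g=0$.*

### 4.3 A characterization of solvability

Near a simple equilibrium, both versions lead to the same model map.

**Lemma 4.4** *Let $y_*$ be a simple equilibrium of a $C^2$ map $g$, and fix $i\in\{1,2\}$. Suppose that, for every $y$ near $y_*$, we have $(Q^{(i)}_{y,h})^k=0$ for all small $h>0$. Then $P^k_{\mathrm{ad}_a}=0$ for all $a$ near $0$ and all admissible $\theta$.*

**Proof:** The map $g$ is a diffeomorphism from a neighborhood of $y_*$ onto a neighborhood of $0$. For $i=1$ the result follows at once from (13) and Lemma 4.2.

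Let $i=2$. By Remark 3.1, the hypothesis extends to all regular $h$, however large. Fix $b$ with $D_b$ invertible. For large $h$, let $y_h$ be the point near $y_*$ with $g(y_h)=b/h$. Then $y_h\to y_*$ as $h\to\infty$, the pair $(y_h,h)$ is eventually regular, and

$$Q^{(2)}_{y_h,h}=\left(h^{-1}I-D_b\,\mathrm dg_{y_h}\right)^{-1}\left(h^{-1}K_b-D_b\,\mathrm Hg_{y_h}\right)-K_b\ \to\ C_*-K_b,$$

where $C_*=\mathrm dg_{y_*}^{-1}\circ\mathrm Hg_{y_*}$ does not depend on $b$. Hence $(K_b-C_*)^k=0$ for all small $b$. Now apply Lemma 4.2 with $A=0$, $C=0$ and $C_0=-C_*$. **Q.E.D.**

**Theorem 4.2 (finite termination and solvability)** *Fix either version of the iteration in (b) and (c). The following statements are equivalent.*

*(a) The Lie algebra $\mathfrak g$ is solvable.*

*(b) The iteration is direct for some $C^2$ map $g$ defined in a neighborhood of a simple equilibrium.*

*(c) The iteration is direct for all linear equations $y'=p\cdot y+y\cdot c$ with $p,c\in\mathfrak g$.*

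*(d) Some $C^2$ map $f$ has a simple zero $y$ at which Version 2 terminates for every base point $z$ near $y$.*

**Proof:** By Theorem 3.1 and Examples 3.1 and 3.2, (a) implies the other statements. One may take $g=-\log$ in (b) and $f=\log$ in (d). For the converses, recall from Lemma 2.2 that termination implies $Q^q=0$.

• Assume (b). By Lemmas 4.4 and 4.3, $\bar a$ is nilpotent for all small $a$, hence for all $a$. By Engel's theorem the semisimple algebra $\mathfrak s$ is nilpotent, so $\mathfrak s=0$.

• Assume (d). By (12), $(K_b-Q^{(1)})^q=0$ for all small $b$, where $Q^{(1)}$ does not depend on $b$. Lemmas 4.2 and 4.3 again show that every $\bar a$ is nilpotent, so $\mathfrak s=0$.

• Assume (c). We use (9) and (14) at $y=e$, taking $p=0$ for Version 1 and $c=0$ for Version 2. In both cases the $q$-th iterate of $v\mapsto[v,[v,x]]$ vanishes for every $x\in\mathfrak g$. This polynomial identity passes to $\mathfrak s_{\mathbb C}$. It fails on an $\mathfrak{sl}(2)$-triple, since $[e_+,[e_+,e_-]]=-2e_+$. Hence $\mathfrak s=0$. **Q.E.D.**

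The argument for (b) used only the identity $(Q^{(i)}_{y,h})^q=0$. With Remark 3.1 it gives the following.

**Corollary 4.2** *Suppose that $\mathfrak g$ is not solvable, and that $g$ is analytic on a connected open set containing a simple equilibrium. Then both versions have order exactly two for almost every pair $(y,h)$.*

### 4.4 The number of steps

Another choice of $\theta$ shows that the bound of Theorem 3.1 is sharp.

**Theorem 4.3 (optimal number of steps)** *Suppose that*

- *$G$ is the group of invertible upper triangular real $N\times N$ matrices, $N\ge2$,*
- *one of the two versions is direct in $k$ steps for a $C^2$ map $g$ with a simple equilibrium.*

*Then $k\ge1+\lceil\log_2N\rceil$. The test equation attains this bound with both versions.*

**Proof:** For $m\ge1$, the ideal $\mathfrak g_m$ consists of the matrices with $v_{ij}=0$ whenever $j-i<2^{m-1}$. Hence $\ell=1+\lceil\log_2N\rceil$, and the last assertion follows from Theorem 3.1.

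For the lower bound, take $a=\mathrm{diag}(a_1,\dots,a_N)$, where the $a_i\in(0,\frac12)$ are small and linearly independent over $\mathbb Q$. The rule $\theta(a_i)=a_i^2$ extends additively, and we restrict it to $\Lambda$. The matrix unit in position $(i,j)$, $i<j$, is an eigenvector of $\mathrm{ad}_a$ with eigenvalue $a_i-a_j$, and $r_{a_i-a_j}=a_i+a_j$. Thus $\theta$ is admissible, and $P=P_{\mathrm{ad}_a}$ satisfies $P^k=0$ by Lemmas 2.2(ii) and 4.4.

For $i<l<j$ we have $\kappa(a_i-a_l,a_l-a_j)=1$. By (16), $P(v)$ has zero diagonal, and for $i<j$

$$P(v)_{ij}=\frac{1-a_i-a_j}{a_i^2-a_j^2}\,(v_{ii}-v_{jj})\,v_{ij}+\sum_{i<l<j}\frac{v_{il}\,v_{lj}}{(a_i+a_l)(a_l+a_j)}.$$

Choose $v$ with distinct diagonal entries and with all $v_{i,i+1}\ne0$. We claim that $P^m(v)\in\mathfrak g_m$, and that all its entries with $j-i=2^{m-1}$ are nonzero. For $m=1$ this follows from the first term of the formula. In the passage from $m$ to $m+1$ the first term is absent. The sum vanishes for $j-i<2^m$, and for $j-i=2^m$ it has exactly one nonzero term, namely $l=i+2^{m-1}$. This proves the claim.

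Hence $P^m\ne0$ as long as $2^{m-1}<N$, i.e., for $m<\ell$. Therefore $k\ge\ell$. **Q.E.D.**

### 4.5 Rational vector fields on semisimple groups

On a noncompact group, Theorem 4.1 leaves out the fields whose values are all nilpotent. For rational fields on semisimple algebraic groups this case can also be settled.

**Theorem 4.4** *Suppose that*

- *$G$ is the group of real points of a connected semisimple linear algebraic group $G_{\mathbb C}$ defined over $\mathbb R$, for instance $\mathrm{SL}(N,\mathbb R)$,*
- *$g$ is a rational function of the matrix entries and is not identically zero.*

*Then Version 1 has order exactly two for almost every pair $(y,h)$. In particular, it is not direct.*

**Proof:** Suppose not. By Remark 3.1, $(Q^{(1)}_{y,h})^q=0$ for all regular pairs with $y$ in a nonempty open subset of $G$. Theorem 4.1 and (14) then give

$$(\mathrm{ad}_{g(x)})^q=0,\qquad (T_x^g)^q=0 \tag{18}$$

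for $x$ in that subset. The subset is Zariski dense, so (18) holds wherever $g$ is defined on $G_{\mathbb C}$.

• We first replace $g$ by a highly symmetric solution of (18). Write $g=p/\rho$, with regular maps $p:G_{\mathbb C}\to\mathfrak g_{\mathbb C}$ and $\rho:G_{\mathbb C}\to\mathbb C$. A pair $(l,m)\in G_{\mathbb C}\times G_{\mathbb C}$ acts on such maps by

$$p(x)\mapsto\mathrm{Ad}_m\,p(l^{-1}xm),\qquad \rho(x)\mapsto\rho(l^{-1}xm).$$

This replaces $T^g_x$ by $\mathrm{Ad}_m\circ T^g_{l^{-1}xm}\circ\mathrm{Ad}_m^{-1}$ and preserves both conditions (18).

The translates of $p$ and of $\rho$ span finite-dimensional spaces $V$ and $W$. The expression $\rho(x)^3\,T_x^{p/\rho}$ is regular in $x$, linear in $p$ and quadratic in $\rho$. Hence (18) defines a nonempty closed invariant subset of $\mathbb P(V)\times\mathbb P(W)$.

Let $B^-$ and $B^+$ be opposite Borel subgroups. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [3, Theorem 10.4]. We may therefore assume that $p$ and $\rho$ are eigenvectors of $B^-\times B^+$. Since $B^-B^+$ is dense in $G_{\mathbb C}$, neither of them vanishes at $e$.

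• Put $a=g(e)\ne0$. The action of the pairs $(t,t)$, with $t$ in the maximal torus $B^-\cap B^+$, shows that $a$ is a weight vector. It is nilpotent by (18), so it is a root vector. Choose $v$ in the opposite root space with $[v,[v,a]]=-2v$.

The unipotent elements of $B^-\times B^+$ fix $p$ and $\rho$. If $v$ belongs to the Lie algebra of $B^-$, then $g(\exp(tv))=a$, and $T^g_e(v)=-\frac16v$. If $v$ belongs to the Lie algebra of $B^+$, then $g(\exp(tv))=e^{-t\,\mathrm{ad}_v}a$, and $T^g_e(v)=\frac56v$. In neither case is $T^g_e$ nilpotent, which contradicts (18). **Q.E.D.**

## 5 Examples

• **The affine group of the line.** Write its elements as $\left(\begin{smallmatrix}e^s&x\\0&1\end{smallmatrix}\right)$, let $z$ have coordinates $(s_0,x_0)$, and put $\Phi(t)=(e^t-1)/t$. For the test equation, the two components of (2) are

$$(1-h\lambda)s-s_0,\qquad \frac{e^{-s_0}(x-x_0)}{\Phi(s-s_0)}-\frac{h\lambda x}{\Phi(s)}.$$

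The first Newton step makes $s$ exact. The second component is then affine in $x$, and the next step completes the solution.

• **Rotations and rigid motions.** The two test problems of [13, Section 5] are analytic fields on $\mathrm O(N,\mathbb R)$. For $N\ge3$, Corollary 4.1 applies at every point where the field is nonzero. Outside a discrete set of step sizes, the quadratic rate of Version 1 is thus the true rate from almost every nearby starting value. On the group of rigid motions of $\mathbb R^3$, the corollary applies at every point where the angular velocity is nonzero.

• **The role of the equilibrium.** If $g$ is constant, then $\tilde f(w)=w-hg$, and Version 2 ends after one step on every group. Thus Theorems 4.1 and 4.4 do not extend to Version 2, and Theorem 4.2(b) needs a nondegeneracy assumption. Similarly, Version 1 solves the single equation $\log x=0$ in one step on every group, as (10) shows. For this version the obstruction appears only in a family of equations such as (1).

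• **Nilpotent values.** The second hypothesis of Theorem 4.1 cannot be weakened to $g(y)\notin\mathfrak r$. Near $e\in\mathrm{SL}(2,\mathbb R)$, define

$$g(\exp v)=e_++\tfrac1{12}[v,[v,e_+]].$$

Then $A=0$ and $T^g_e=0$, so the expansion of $Q^{(1)}_{e,h}$ in powers of $h$ starts with $h^2$. By (5) and (13), the coefficient of $h^m$ is a combination of brackets which contain $e_+$ exactly $m$ times and $v$ twice. Give $e_-,e_0,e_+$ the degrees $-1,0,1$. Then $Q^{(1)}_{e,h}$ maps $\mathfrak g$ into the degrees $\ge0$, and maps those into the degrees $\ge2$. Hence $(Q^{(1)}_{e,h})^2=0$ for every $h$.

## 6 Concluding remarks

For the implicit Euler equation near a simple equilibrium, the Lie algebra alone decides whether the Newton iteration can be a direct method. If the algebra is solvable, the linear equations and the test equation are solved exactly, within a number of steps given by the derived length. If it is not, no choice of the vector field compensates for the nonlinearity of the exponential map.

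- Other integrators:

  The stage equations of the diagonally implicit Crouch–Grossman methods have the form (1), with $h$ multiplied by a diagonal coefficient [13, Section 6]. The results apply to each implicit stage.

- Starting values:

  The lower bounds concern a full neighborhood of the solution or, for analytic fields, almost every point of it. A particular predictor may still be exact. For constant $g$, Version 1 started at $y_0=z$ ends after one step.

- Open cases:

  Suppose that Version 1 is direct for a field $g$ without a simple equilibrium. We have shown that $g$ must take its values in the radical when $\mathfrak g/\mathfrak r$ is compact, and for rational fields on semisimple algebraic groups. In general we have shown only that its values are nilpotent modulo the radical. We have also not determined the least number of steps for an arbitrary solvable group.

## Appendix

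**Proof of Lemma 2.2:**

We identify $\mathfrak g_{\mathbb C}$ with $\mathbb C^q$ and use the Hermitian norm. The statements do not depend on this choice. Let $B_R$ be the closed ball of radius $R$ about $0$.

• For (i), let $Z_k$ be the Zariski closure of $Q^k(\mathbb C^q)$. These sets are irreducible and decreasing, and $Z_{k+1}$ is the closure of $Q(Z_k)$. Their dimension therefore drops at every step until the sequence becomes constant. Hence $Z_k=Z_q$ for all $k\ge q$, which proves (i).

• Part (ii) follows by induction on $k$. If $\mathcal N^k(v)=Q^k(v)+o(\|v\|^{2^k})$, then

$$\mathcal N^{k+1}(v)=Q(\mathcal N^k(v))+o(\|v\|^{2^{k+1}})=Q^{k+1}(v)+o(\|v\|^{2^{k+1}}).$$

• For (iii) we use the Green function of holomorphic dynamics, an idea taken from Hubbard and Papadopol [6] and Sibony [14]. Since $Q$ need not have dense image, we give the details. Put $M_k=\max_{B_1}\|Q^k\|>0$. We first show that

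$$M_k\ge c^{2^k}\qquad\text{for some }c>0\text{ and all }k. \tag{19}$$

By Chevalley's theorem, $Q^{q+1}(\mathbb C^q)$ contains a nonempty Zariski open subset of $Z_{q+1}=Z_q$. The preimage of this subset under $Q^q$ is open and nonempty, and it is covered by the closed sets $(Q^q)^{-1}(Q^{q+1}(B_R))$, $R=1,2,\dots$. By Baire's theorem, one of them contains a ball $v_*+B_\tau$. Thus

$$Q^k(v_*+B_\tau)\subset Q^{k+1}(B_R)\qquad(k\ge q).$$

The coefficient of $t^{2^k}$ in $Q^k(v_*+tv)$ is $Q^k(v)$, so Cauchy's inequality gives $\tau^{2^k}M_k\le R^{2^{k+1}}M_{k+1}$. Hence $M_k\ge M_q(\tau/R^2)^{2^k-2^q}$ for $k\ge q$, and (19) follows.

Now choose $\gamma\ge1$ and $0<\sigma<1/(2\gamma)$ such that $\mathcal N$ is holomorphic and $\|\mathcal N(v)\|\le\gamma\|v\|^2$ for $\|v\|<2\sigma$. On this ball the functions

$$\psi_k(v)=2^{-k}\log\left(\gamma\|\mathcal N^k(v)\|\right)$$

are plurisubharmonic and negative, and they decrease to a limit $\psi$.

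The Taylor term of degree $2^k$ of $\mathcal N^k$ is $Q^k$. By Cauchy's inequality and (19), the nested compact sets

$$\{v\in B_\sigma:\ \psi_k(v)\ge\log(c\sigma)\}$$

are nonempty, so they have a common point. Hence $\psi$ is plurisubharmonic and not identically $-\infty$ [8].

Such a function is finite at almost every real point. In one variable this holds because polar sets have length zero, and the general case follows by induction and Fubini's theorem. At each real point where $\psi$ is finite,

$$\lim_{n\to\infty}\|\mathcal N^n(v)\|^{1/2^n}=e^{\psi(v)}\in(0,1).$$

**Q.E.D.**

## References

[1] I. K. Argyros and S. Hilout, *Enlarging the Convergence Ball of Newton's Method on Lie Groups*, J. Numer. Anal. Approx. Theory 44 (2015) 11-24.

[2] T. Bandman, M. Borovoi, F. Grunewald, B. Kunyavskiĭ and E. Plotkin, *Engel-like Characterization of Radicals in Finite Dimensional Lie Algebras and Finite Groups*, Manuscripta Math. 119 (2006) 465-481.

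[3] A. Borel, *Linear Algebraic Groups*, 2nd edition, Springer GTM no. 126, New York (1991).

[4] D. H. Collingwood and W. M. McGovern, *Nilpotent Orbits in Semisimple Lie Algebras*, Van Nostrand Reinhold, New York (1993).

[5] J. He, J. Wang and J.-C. Yao, *Convergence Criteria of Newton's Method on Lie Groups*, Fixed Point Theory Appl. 2013:293 (2013).

[6] J. H. Hubbard and P. Papadopol, *Superattractive Fixed Points in $\mathbb C^n$*, Indiana Univ. Math. J. 43 (1994) 321-365.

[7] A. Iserles, *Solving Linear Ordinary Differential Equations by Exponentials of Iterated Commutators*, Numer. Math. 45 (1984) 183-199.

[8] M. Klimek, *Pluripotential Theory*, Oxford University Press (1991).

[9] C. Li, J.-H. Wang and J.-P. Dedieu, *Smale's Point Estimate Theory for Newton's Method on Lie Groups*, J. Complexity 25 (2009) 128-151.

[10] W. Magnus, *On the Exponential Solution of Differential Equations for a Linear Operator*, Comm. Pure Appl. Math. 7 (1954) 649-673.

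[11] R. Mahony and J. H. Manton, *The Geometry of the Newton Method on Non-Compact Lie Groups*, J. Global Optim. 23 (2002) 309-327.

[12] J. H. Manton, *A Framework for Generalising the Newton Method and Other Iterative Methods from Euclidean Space to Manifolds*, Numer. Math. 129 (2015) 91-125.

[13] B. Owren and B. Welfert, *The Newton Iteration on Lie Groups*, BIT 40 (2000) 121-145. Numbering refers to the preprint of September 19, 1996.

[14] N. Sibony, *Dynamique des applications rationnelles de $\mathbb P^k$*, Panoramas et Synthèses 8 (1999) 97-185.

[15] S. T. Smith, *Optimization Techniques on Riemannian Manifolds*, Fields Inst. Commun. 3 (1994) 113-136.

[16] J. Wei and E. Norman, *On Global Representations of the Solutions of Linear Differential Equations as a Product of Exponentials*, Proc. Amer. Math. Soc. 15 (1964) 327-334.
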